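\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Sharp Exponential Lower Bounds for Zero-Order Stochastic\\ Gradient Estimation on Convex Domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy function values are needed to estimate a gradient on a convex body in $\R^d$, when the third derivative in each single variable is bounded. For $T$ samples, Alabdulkareem and Honorio gave the lower bound $\Omega(\sqrt{d/T})$, and the rate $O(d^{4/3}/T^{1/3})$ for finite differences, a method that needs room around the target point. We show that the lower bound can be raised to one that is exponential in $d$, and we find the exact base. Among bodies lying between two concentric $\ell_p$-balls whose radii have ratio $R$, the largest minimax error is $(\psi_p(R)^d/T)^{1/3}$ up to polynomial factors, for an explicit function $\psi_p$. For cubes, $\psi_\infty(R)=2R^2-1$. For Euclidean balls, $\psi_2(R)=R^2\exp(\omega(1-R^{-2}))$, where $\omega e^{\omega}=1/e$. Thus an arbitrarily small fixed deformation of a cube or a ball turns a polynomial sample complexity into an exponential one. A random rotation of the cube has the same effect.
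\end{abstract}

\section{Introduction}

When a function can only be simulated or measured, its gradient has to be inferred from noisy values. This happens in simulation optimization, in policy search and in the tuning of physical systems. The standard tool is the finite difference method (FDM). It moves one variable at a time, and so its analysis needs smoothness in only one variable at a time.

Alabdulkareem and Honorio \cite{AH} asked how well an arbitrary estimator can do. In their model the function is given on an input space $\bS\subset\R^d$, all $T$ queries lie in $\bS$, and the $\ell_1$-error is maximized over functions and over target points $x^*\in\bS$. They proved the lower bound $\Omega(\sqrt{d/T})$. They also obtained the rate $O(d^{4/3}/T^{1/3})$ for FDM when the derivatives $\partial_j^3f$ are bounded, with no condition on mixed derivatives. However, FDM needs the points $x^*\pm he_j$ to lie in $\bS$. On the cube $[-1,1]^d$ this is harmless, because one-sided differences take over near the boundary. Is there a similar repair on every well-rounded convex body? The question is natural, since solutions of constrained problems often lie on the boundary. We show that the answer is no.

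The earlier lower bounds that we know of are polynomial in $d$. Lam, Li and Zhang \cite{LLZ} proved, for unconstrained queries, that central differences are minimax optimal up to a polynomial factor in $d$. Berahas et al.\ \cite{BCCS} compare the polynomial costs of several estimators. Sharp polynomial rates are known for the related problem of zero-order optimization under operator-norm smoothness \cite{ACPT,Zhang}. The work closest to ours is in approximation theory. Dupont and Scott \cite{DS} approximate a function by tensor-product polynomials using only its unmixed derivatives. Dai and Prymak \cite{DP} prove Whitney inequalities along prescribed directions. Their Theorem~4.1 shows, using a logarithmic singularity, that the uniform-norm inequality for moduli of smoothness fails on a narrow cone whose axis avoids those directions. Our lower bounds also live at the apex of such a cone. With bounded derivatives the constants are finite, and the issue is their growth in $d$, which \cite{DS,DP} do not determine. Brudnyi and Kalton \cite{BK} study that growth when smoothness holds in all directions.

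We make three contributions. First, we prove a lower bound that is exponential in $d$, on bodies arbitrarily close to an $\ell_p$-ball. Second, we give an estimator that attains the same exponential base on every body that is equally close to the ball. The main ingredient is a local polynomial approximation theorem with the optimal exponential constant. Third, we prove an exponential lower bound for a randomly rotated cube.

\section{Oracle, Function Class and Estimators}

We use the model of \cite{AH}. The input space $\bS\subset\R^d$ is a convex body. For $K>0$, let
\[
\cF_K=\{f\in C^3(\R^d):\ |\partial_j^3f(x)|\le K\text{ for all }x\in\bS,\ j=1,\dots,d\}.
\]
Given $x\in\bS$, a \emph{bounded-variance oracle} $\phi$ returns a fresh independent draw with mean $f(x)$ and variance at most $\sigma^2$. The \emph{Gaussian oracle} returns a draw from $\mathcal N(f(x),\sigma^2)$. An estimator $\cM\in\mathbb M_T$ knows $\bS$, $x^*$, $K$ and $\sigma$. It makes at most $T$ queries, which may be adaptive and randomized, and outputs $\widehat\nabla\in\R^d$.

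\subsection{Minimax Error and Notation}

The maximum risk of $\cM$ and the minimax error are
\[
\epsilon(\cM,\cF_K,\bS,\phi)=\sup_{f\in\cF_K}\sup_{x^*\in\bS}\EX\|\widehat\nabla-\nabla f(x^*)\|_1,
\qquad
\epsilon^*(\cF_K,\bS,\phi)=\inf_{\cM\in\mathbb M_T}\epsilon(\cM,\cF_K,\bS,\phi).
\]
We write $\epsilon^*_{x^*}$ for the minimax error at one fixed point $x^*$, so that $\epsilon^*\ge\epsilon^*_{x^*}$.

Fix $p\in[1,\infty]$ and $R\ge1$. We use the normalized norms $|x|_p=(\frac1d\sum_j|x_j|^p)^{1/p}$ and $|x|_\infty=\max_j|x_j|$, with unit ball $\bB_p$. Note that $|x|_p\le|x|_\infty\le d|x|_p$. Double bars denote the usual norms. The letters $c,C$ denote positive constants that depend only on $p$. The symbol $\poly$ denotes a factor $C(dR)^k$ with $k$ an absolute constant. All of these may change from line to line. A polynomial is \emph{multiquadratic} if it has degree at most two in each variable.

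\subsection{The Exponential Base}

Let $\omega\in(0,1]$ be the solution of $\omega=e^{-2(1+\omega)/p}$, and define
\[
q(z)=(1+\omega)z^2-\omega,
\qquad
u(z)=\begin{cases}\omega^{1-|z|^p},&|z|\le1,\\ q(z),&|z|\ge1,\end{cases}
\qquad
\psi_p(R)=\sup_{s\ge1}\frac{u(R/s)}{u(1/s)}.
\]
For $p=\infty$ this means $\omega=1$ and $u=1$ on $[-1,1]$. The polynomial $q$ is the quadratic Chebyshev polynomial for an exponential weight, in the sense of \cite{MS}. We abbreviate $\psi=\psi_p(R)$. The following elementary facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:u}
\leavevmode
\begin{enumerate}
\item[(a)] The function $u$ is even and nondecreasing on $[0,\infty)$. Also, $u(z)\ge|q(z)|$ and $u(z)\ge\omega\max\{1,z^2\}$.
\item[(b)] For $\lambda\ge1$, we have $u(\lambda z)\le\lambda^4u(z)$ and $\psi_p(\lambda R)\le\lambda^4\psi_p(R)$.
\item[(c)] For $x\in\R^d$, we have $\prod_ju(x_j)\le u(|x|_p)^d$.
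\item[(d)] The supremum defining $\psi_p(R)$ is attained in $[1,R]$, and $R^2\le\psi_p(R)\le R^4$. Moreover,
\[
\psi_\infty(R)=2R^2-1,\qquad
\psi_2(R)=R^2e^{\omega(1-R^{-2})}\quad\text{with }\omega=0.2784\ldots
\]
\end{enumerate}
\end{lemma}

\subsection{Chebyshev Difference Method}

Suppose that $\bB_p\subseteq\bS$. Our estimator applies classical Chebyshev differentiation along segments that point into $\bS$. For $0<h\le1$, put
\[
\tau_k=\frac h2\Big(1-\cos\frac{k\pi}{2d}\Big),\qquad k=0,\dots,2d.
\]
For a function $g$ on $[0,h]$, let $\mathcal D_hg=\sum_kc_kg(\tau_k)$ be the derivative at $0$ of the polynomial of degree at most $2d$ that interpolates $g$ at these nodes. For $z\in\{\pm e_1,\dots,\pm e_d\}$, let $g_z(\tau)=f(x^*+\tau(z-x^*))$. Then $\partial_if(x^*)=\frac12(g_{e_i}'(0)-g_{-e_i}'(0))$.

There are $2d(2d+1)\le6d^2$ values $g_z(\tau_k)$, all taken at points of $\bS$. The Chebyshev difference method (CDM) estimates each of them by the average $\widehat g_z(\tau_k)$ of $\lfloor T/(6d^2)\rfloor$ queries, and outputs
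\[
\widehat\nabla_i=\tfrac12\big(\mathcal D_h\widehat g_{e_i}-\mathcal D_h\widehat g_{-e_i}\big).
\]
The degree is $2d$ because $\cF_K$ contains every multiquadratic polynomial.

\section{Main Results}

We begin with the lower bound. Let $v=(R,\dots,R)$. Let $\bS_0$ be the convex hull of $\bB_p\cup\{v\}$, and let
\[
\bV=\{v+\tau(z-v):\ \tau\ge0,\ z\in\bB_p\}
\]
be the cone with apex $v$ that it generates. Then $\bB_p\subseteq\bS_0\subseteq R\bB_p$ and $\bS_0\subseteq\bV$.

\begin{theorem}\label{thm:lower}
Let $\phi$ be the Gaussian oracle, let $\bS\subseteq\bV$, and let $x^*=(1-\rho)v\in\bS$ with $\rho\ge0$. For all $d,T\ge1$,
\[
\epsilon^*_{x^*}(\cF_K,\bS,\phi)\ \ge\ \frac cR\,
\min\left\{\left(\frac{\psi_p(R)^d\,K\sigma^2}{T}\right)^{1/3},\ \frac{\sigma}{\rho\sqrt T}\right\},
\]
where the second term is omitted if $\rho=0$. The bound remains true if we also require $|f|\le\sigma$ on $\bS$.
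\end{theorem}

Taking $\bS=\bS_0$ and $\rho=0$ gives an exponential lower bound for every $R>1$. The case $\rho>0$ covers interior points of $\bS_0$. There FDM can use the step $\rho$, and its noise term is then proportional to $\sigma/(\rho\sqrt T)$. No estimator avoids this growth in $1/\rho$ until $\rho$ is exponentially smaller than the usual step $(\sigma/(K\sqrt T))^{1/3}$.

Next we show that the base $\psi_p(R)$ cannot be improved.

\begin{theorem}\label{thm:upper}
Let $\phi$ be any bounded-variance oracle, let $\bS$ be a convex body with $\bB_p\subseteq\bS\subseteq R\bB_p$, and let $T\ge6d^2$. For a suitable step $h$,
\[
\epsilon(\mathcal{CDM},\cF_K,\bS,\phi)\ \le\ \poly\cdot
\left[\left(\frac{\psi_p(R)^d\,K\sigma^2}{T}\right)^{1/3}+\frac{\sigma}{\sqrt T}\right].
\]
\end{theorem}

Hence, for the worst such body and any $\epsilon\le\min\{K,\sigma\}$, the number of queries that is necessary and sufficient for error $\epsilon$ is
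\[
\psi_p(R)^d\,K\sigma^2/\epsilon^3,
\]
up to a factor $\poly$. Since $\psi_p(1)=1$, the cost on $\bB_p$ itself is polynomial.

Familiar polytopes are hard as well. For $p=2$ and $R=\sqrt2$, the cone $\bV$ is circular with half-angle $\pi/4$. At a vertex of a regular $d$-simplex, the edges make the angle $\arccos\sqrt{(d+1)/(2d)}<\pi/4$ with the altitude. Our problem is invariant under translations and under $x\mapsto-x$. So Theorem~\ref{thm:lower} applies, with base $\psi_2(\sqrt2)>2.29$, to every regular $d$-simplex that has an altitude parallel to $(1,\dots,1)$. Our last result shows that no special orientation is needed.

\begin{theorem}\label{thm:cube}
Let $\phi$ be the Gaussian oracle and let $\bS=A[-1,1]^d$, where $A$ is a uniformly random orthogonal matrix. There is an absolute constant $c>0$ such that, with probability at least $1-2e^{-d/400}$,
\[
\epsilon^*(\cF_K,\bS,\phi)\ \ge\ c\,e^{cd}\left(\frac{K\sigma^2}{T}\right)^{1/3}
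\qquad\text{for all }K,\sigma>0\text{ and }T\ge1.
\]
\end{theorem}

\section{Proof of Theorem~\ref{thm:lower}: Exponential Lower Bound}

The plan is as follows. We take a multiquadratic polynomial that equals $1$ at the apex and is exponentially small on $\bB_p$. The ball separates the tip of the cone from the rest, so we can cut the polynomial off there while creating only exponentially small third derivatives. We then shrink this function toward the apex and apply Le Cam's two-point method \cite[Chapter~2]{Tsy}, which was also used for gradients in \cite{LLZ}.

\subsection{Defining the Hard Function}

Choose $s\in[1,R]$ with $\psi=u(R/s)/u(1/s)$, and let
\[
P(x)=\prod_{j=1}^d\frac{q(x_j/s)}{q(R/s)}.
\]
By Lemma~\ref{lem:u}(a), we have $|q|\le u$ and $|q'|,|q''|\le4u/\omega$. Lemma~\ref{lem:u}(c) then gives, for $k=1,2$,
\begin{equation}\label{eq:P}
|P(x)|\le\left(\frac{u(|x|_p/s)}{u(R/s)}\right)^d,
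\qquad
|\partial_j^kP(x)|\le\frac4\omega\left(\frac{u(|x|_p/s)}{u(R/s)}\right)^d,
\qquad
\partial_j^3P=0.
\end{equation}
Let $\kappa$ be a smooth probability density supported in $[-1/d,1/d]$, with $\int|\kappa^{(k)}|\le Cd^k$ for $k\le3$. Let $\chi$ be the convolution of $\prod_j\kappa(x_j)$ with the indicator of $\bS_0+\frac2d\bB_\infty$. Then $0\le\chi\le1$, and $\chi=1$ on a neighborhood of $\bS_0$. Moreover, $\chi$ is supported in $\bS_0+\frac3d\bB_\infty$, and $|\partial_j^k\chi|\le Cd^k$ for $k\le3$. Define $g=\chi P$.

\subsection{Bounding the Function and its Derivatives}

\begin{lemma}\label{lem:g}
On $\bV$, we have $|g|\le e^{12}$ and $|\partial_j^3g|\le Cd^3\psi^{-d}$. Furthermore, $\|\nabla g((1-\beta)v)\|_1\ge d/R$ for $0\le\beta\le1/(8d)$.
\end{lemma}

\begin{proof}
On the support of $\chi$ we have $|x|_p\le(1+3/d)R$. By \eqref{eq:P} and Lemma~\ref{lem:u}(b), $|g|\le(1+3/d)^{4d}\le e^{12}$.

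The derivative $\partial_j^3g$ vanishes on $\bS_0$ and outside the support of $\chi$. Any remaining point $x\in\bV$ has two representations
\[
x=v+\tau(z-v)=v+\theta(z'-v)+r,
\]
with $z,z'\in\bB_p$, $0\le\theta\le1<\tau$ and $|r|_\infty\le3/d$. Multiply the first by $1-\theta$, multiply the second by $\tau-1$, and add. The vector $v$ cancels, and
\[
(\tau-\theta)x=(1-\theta)\tau z+(\tau-1)\theta z'+(\tau-1)r.
\]
The coefficients of $z$ and $z'$ are nonnegative and sum to $\tau-\theta$, and $\tau-1\le\tau-\theta$. Hence $|x|_p\le1+3/d$. Now \eqref{eq:P} and Lemma~\ref{lem:u}(b) give $|\partial_j^kP(x)|\le C\psi^{-d}$ for $0\le k\le3$. The product rule proves the second claim.

For the last claim, note that $(1-\beta)v\in\bS_0$, so $g=P$ near this point. Let $\xi=R/s\ge1$. Since $\xi^2\le q(\xi)\le(1+\omega)\xi^2$, we have
\[
q((1-\beta)\xi)\ge q(\xi)-4\beta\xi^2\ge(1-4\beta)q(\xi),
\qquad
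\frac{q'((1-\beta)\xi)}{s\,q(\xi)}\ge\frac{2(1-\beta)}R.
\]
Thus every partial derivative of $P$ at $(1-\beta)v$ is at least $\frac2R(1-4\beta)^d\ge\frac1R$.
\end{proof}

\subsection{Upper Bounding the KL Divergence and Lower Bounding the Error}

The next lemma is stated for any cone, because we will use it again in Section~\ref{sec:cube}.

\begin{lemma}\label{lem:twopoint}
Let $\phi$ be the Gaussian oracle, and let $\bS$ be contained in a cone with apex $v$. Suppose that $g\in C^3(\R^d)$ satisfies $|g|\le M$ and $|\partial_j^3g|\le M\mu$ on this cone, for all $j$, where $M,\mu>0$. Then for every $x^*\in\bS$ and every $h\ge(\mu\sigma/(K\sqrt T))^{1/3}$,
\[
\epsilon^*_{x^*}(\cF_K,\bS,\phi)\ge\frac{\sigma}{4Mh\sqrt T}\left\|\nabla g\Big(v+\frac{x^*-v}h\Big)\right\|_1.
\]
The same holds if we also require $|f|\le\sigma$ on $\bS$.
\end{lemma}

\begin{proof}
Let $f_\pm(x)=\pm\frac{\sigma}{2M\sqrt T}\,g(v+(x-v)/h)$. The cone is invariant under dilations about $v$. Hence $f_\pm\in\cF_K$, and $|f_\pm|\le\sigma/(2\sqrt T)$ on $\bS$.

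Fix an estimator, and let $\mathcal P_\pm$ be the joint law of its random seed, queries and answers under $f_\pm$. Given the seed and the past, the next query is the same under both laws. The answers are then Gaussians whose means differ by at most $\sigma/\sqrt T$. By the chain rule, $KL(\mathcal P_+\|\mathcal P_-)\le1/2$. By Pinsker's inequality, $\int\min\{d\mathcal P_+,d\mathcal P_-\}\ge1/2$. The triangle inequality now gives
\[
\EX_+\|\widehat\nabla-\nabla f_+(x^*)\|_1+\EX_-\|\widehat\nabla-\nabla f_-(x^*)\|_1
\ge\tfrac12\|\nabla f_+(x^*)-\nabla f_-(x^*)\|_1=\|\nabla f_+(x^*)\|_1.
\]
One of the two risks is at least half of the right-hand side.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}

Apply Lemma~\ref{lem:twopoint} with $M=e^{12}$, $\mu=Cd^3\psi^{-d}$ and
\[
h=\max\left\{\Big(\frac{\mu\sigma}{K\sqrt T}\Big)^{1/3},\ 8d\rho\right\}.
\]
We have $v+(x^*-v)/h=(1-\rho/h)v$ and $\rho/h\le1/(8d)$. By Lemma~\ref{lem:g}, the minimax error at $x^*$ is at least $c\sigma d/(Rh\sqrt T)$. Substituting the value of $h$ proves the theorem. \qed

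\section{Proof of Theorem~\ref{thm:upper}: Rate of Chebyshev Differences}

The variance of CDM is easy to control. Its bias is governed by the following approximation result.

\begin{lemma}\label{lem:approx}
Let $\bS$ be a convex body that contains $(1+3/d)\bB_p$. Let $x^*\in\bS$ satisfy $|x^*|_p\le R$, and $|x_j^*|\ge1/d$ for all $j$. For every $f\in\cF_K$ there is a multiquadratic polynomial $Q$ such that
\[
|f(y)-Q(y)|\le\poly\cdot\psi^dK\qquad\text{for all }y\in\bS\text{ with }|y-x^*|_\infty\le d^{-2}.
\]
\end{lemma}

We interpolate $f$ on a grid of $3^d$ points inside the ball, and slide the grid toward $y$. This is a discrete form of the averaged Taylor argument of \cite{DS}, and it suffices for $p=\infty$. For $p<\infty$ it gives the base $2R^2-1$, which is too large. We therefore let the grid also expand, and discard its points as they leave the ball. Sliding and expanding commute. As a result, only grid points near or beyond the boundary of the ball contribute to the error, and their total interpolation weight is $O(\psi^d)$.

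In the next three subsections we fix $f$, $x^*$ and $y$ as in Lemma~\ref{lem:approx}.

\subsection{Defining a Moving Grid}

For $s\ge1$, $0<t\le1$ and a \emph{label} $\alpha\in\{-1,0,1\}^d$, define the grid point $X=X(s,t,\alpha)$ by
\[
X_j=(1-t)y+t\,a\odot\alpha\,\big|_j=(1-t)y_j+t\,a_j\alpha_j,\qquad a_j=a_j(s)=\min\{|x_j^*|,s\},
\]
where $\odot$ is the coordinatewise product. Derivatives in $s$ are taken between the finitely many break points $s=|x_j^*|$. We have
\begin{equation}\label{eq:speeds}
1/d\le a_j\le dR,\qquad|\partial_sX_j|\le t,\qquad|\partial_tX_j|\le3dR.
\end{equation}
Let $\alpha^{j\to k}$ be the label obtained from $\alpha$ by setting its $j$-th entry to $k$. We call these labels the \emph{neighbors} of $\alpha$. They include $\alpha$ itself.

Let $\ell_0(z)=1-z^2$ and $\ell_{\pm1}(z)=(z^2\pm z)/2$ be the Lagrange basis on $\{-1,0,1\}$. For an array $U=U(s,t,\alpha)$, let $I_{s,t}U$ be the unique multiquadratic polynomial that takes the value $U(s,t,\alpha)$ at $X(s,t,\alpha)$ for every $\alpha$. Its value at $y$ is
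\begin{equation}\label{eq:weights}
(I_{s,t}U)(y)=\sum_\alpha w_s(\alpha)U(s,t,\alpha),\qquad w_s(\alpha)=\prod_j\ell_{\alpha_j}(y_j/a_j).
\end{equation}
These weights sum to one and do not depend on $t$. The $j$-th partial derivative of $I_{s,t}U$ at the grid point with label $\alpha$ is
\[
\delta_jU(\alpha)=\frac1{ta_j}\sum_{k=-1}^1\ell_k'(\alpha_j)\,U(\alpha^{j\to k}).
\]
For $\theta\in\{s,t\}$, define $D_\theta U=\partial_\theta U-\sum_j(\partial_\theta X_j)\,\delta_jU$. Differentiating the identity $(I_{s,t}U)(X)=U$ shows that the multiquadratic polynomial $\partial_\theta(I_{s,t}U)$ takes the values $D_\theta U$ on the grid. Therefore
\begin{equation}\label{eq:commute}
\partial_\theta(I_{s,t}U)=I_{s,t}(D_\theta U),\qquad D_sD_tU=D_tD_sU.
\end{equation}
The second identity holds for $C^2$ arrays. It follows from the first, since $\partial_s$ and $\partial_t$ commute and $I_{s,t}$ is injective.

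Let $G(s,t,\alpha)=f(X(s,t,\alpha))$.

\begin{lemma}\label{lem:local}
If the grid points of all neighbors of $\alpha$ lie in $\bS$, then $|D_sG(\alpha)|\le\poly\cdot Kt^3$ and $|D_tG(\alpha)|\le\poly\cdot Kt^2$.
\end{lemma}

\begin{proof}
By the chain rule, $D_\theta G=\sum_j(\partial_\theta X_j)(\partial_jf(X)-\delta_jG)$. Here $\delta_jG$ is a three-point difference formula with spacing $ta_j$, and it is exact for quadratics. Its points span a segment parallel to $e_j$, which lies in $\bS$ by convexity. Taylor's theorem gives $|\partial_jf(X)-\delta_jG|\le CK(ta_j)^2$. Now use \eqref{eq:speeds}.
\end{proof}

\subsection{Upper Bounding the Interpolation Weights}

For $p<\infty$, let $N_s(\alpha)=\sum_j|\alpha_j|a_j^p=d\,|a\odot\alpha|_p^p$.

\begin{lemma}\label{lem:weights}
If $p=\infty$, then $\sum_\alpha|w_1(\alpha)|\le C\psi^d$. If $p<\infty$, then for every $s\ge1$,
\[
\sum_{\alpha:\ N_s(\alpha)>d-4s^p}|w_s(\alpha)|\le C\psi^d.
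\]
\end{lemma}

\begin{proof}
Fix $j$ and put $\xi=x_j^*/a_j$, so that $|\xi|\ge1$. We claim that
\begin{equation}\label{eq:one}
\sum_{k=-1}^1|\ell_k(\xi)|\,u(ka_j/s)=u(x_j^*/s)\ge\omega\xi^2.
\end{equation}
If $|x_j^*|\le s$, then $\xi=\pm1$ and only the term $k=\xi$ is nonzero. Otherwise $a_j=s$, and the sum equals $\xi^2+\omega(\xi^2-1)=q(\xi)=u(x_j^*/s)$. In both cases the inequality follows from Lemma~\ref{lem:u}(a).

We have $|y_j/a_j-\xi|\le1/d$ and $u(ka_j/s)\le1$. Also, $\sum_k|\ell_k'(z)|\le4|z|+1\le9\xi^2$ when $|z-\xi|\le1$. Thus replacing $\xi$ by $y_j/a_j$ increases the sum in \eqref{eq:one} by a factor of at most $1+9/(\omega d)$. Taking the product over $j$ and using Lemma~\ref{lem:u}(c), we get
\begin{equation}\label{eq:mgf}
\sum_\alpha|w_s(\alpha)|\prod_ju(\alpha_ja_j/s)\le e^{9/\omega}\,u(R/s)^d.
\end{equation}
For $p=\infty$ and $s=1$, this is the first claim. For $p<\infty$ and $N_s(\alpha)>d-4s^p$,
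\[
\prod_ju(\alpha_ja_j/s)=\omega^{\,d-N_s(\alpha)/s^p}\ge\omega^{\,d-d/s^p+4}=\omega^4\,u(1/s)^d.
\]
The second claim follows from \eqref{eq:mgf} and the definition of $\psi$.
\end{proof}

\subsection{Constructing the Approximating Polynomial}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
We construct multiquadratic polynomials $Q_t$, $0<t\le1$, such that
\begin{equation}\label{eq:goal}
Q_1\text{ does not depend on }y,\qquad
\lim_{t\to0}Q_t(y)=f(y),\qquad
|\partial_tQ_t(y)|\le\poly\cdot\psi^dK.
\end{equation}
Integrating over $t$ then proves the lemma with $Q=Q_1$.

Suppose first that $p=\infty$, and take $Q_t=I_{1,t}G$. At $t=1$ the grid does not depend on $y$, and as $t\to0$ it shrinks to $y$. With \eqref{eq:weights}, this gives the first two properties. For $s=1$ the whole grid lies in $\bS$. So the third property follows from \eqref{eq:weights}, \eqref{eq:commute} and Lemmas~\ref{lem:local} and~\ref{lem:weights}.

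From now on $p<\infty$. Fix a smooth function $\eta:\R\to[0,1]$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$. Define
\[
\zeta(s,\alpha)=\eta\Big(\frac{d+3-N_s(\alpha)}{s^p}\Big),\qquad s_1=\Big(\frac{d+3}2\Big)^{1/p}\le2d.
\]
Then $\zeta(1,\cdot)=1$, $\zeta(s_1,\cdot)=0$ and $|\partial_s\zeta|\le Cd$.

Call $\alpha$ \emph{deep} if $N_s(\alpha)\le d+3-2s^p$. Both $\zeta$ and $\partial_s\zeta$ vanish at labels that are not deep. Changing one entry of a label changes $N_s$ by at most $s^p$. So a label $\alpha'$ that differs from a deep label in at most two entries has $N_s(\alpha')\le d+3$. Then $a\odot\alpha'\in(1+3/d)\bB_p$, and $X(s,t,\alpha')\in\bS$ by convexity. Consequently, \emph{Lemma~\ref{lem:local} applies to every neighbor of a deep label.}

Define
\[
Q_t=I_{1,t}G+\int_1^{s_1}I_{s,t}(\zeta D_sG)\,ds.
\]
At $t=1$, none of $X$, $\partial_sX$ and $\zeta$ depends on $y$. This gives the first property in \eqref{eq:goal}. As $t\to0$, the value at $y$ of the first term tends to $f(y)$. The value at $y$ of the integral is $O(t^3)$, by \eqref{eq:weights} and Lemma~\ref{lem:local}. This gives the second property.

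For the third property, consider the map $s\mapsto I_{s,t}(\zeta D_tG)$. It is continuous and piecewise $C^1$. It equals $I_{1,t}(D_tG)$ at $s=1$ and vanishes at $s=s_1$. By \eqref{eq:commute},
\[
\partial_t(I_{1,t}G)=I_{1,t}(D_tG)=-\int_1^{s_1}I_{s,t}\big(D_s(\zeta D_tG)\big)\,ds.
\]
Therefore
\begin{equation}\label{eq:dQ}
\partial_tQ_t=\int_1^{s_1}I_{s,t}H\,ds,\qquad H=D_t(\zeta D_sG)-D_s(\zeta D_tG).
\end{equation}
Let $E_\theta U=D_\theta(\zeta U)-\zeta D_\theta U$. Since $D_sD_tG=D_tD_sG$, we have $H=E_t(D_sG)-E_s(D_tG)$. Explicitly,
\begin{equation}\label{eq:E}
E_\theta U(\alpha)=\partial_\theta\zeta(\alpha)\,U(\alpha)
-\sum_{j,k}\frac{\partial_\theta X_j}{ta_j}\,\ell_k'(\alpha_j)\big(\zeta(\alpha^{j\to k})-\zeta(\alpha)\big)\,U(\alpha^{j\to k}).
\end{equation}
We draw two conclusions from \eqref{eq:E}.

First, every nonzero term evaluates $U$ at a neighbor of a deep label. By \eqref{eq:speeds}, the absolute values of the coefficients sum to at most $\poly/t$ for $\theta=t$, and to at most $\poly$ for $\theta=s$. Lemma~\ref{lem:local} thus gives $|H(\alpha)|\le\poly\cdot Kt^2$ for every $\alpha$.

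Second, suppose that $N_s(\alpha)\le d-4s^p$. Then $\partial_s\zeta(\alpha)=0$, and $\zeta=1$ at all neighbors of $\alpha$. Hence $H(\alpha)=0$.

By \eqref{eq:weights} and Lemma~\ref{lem:weights}, these two facts imply $|(I_{s,t}H)(y)|\le\poly\cdot\psi^dK$. Substituting into \eqref{eq:dQ} proves the third property in \eqref{eq:goal}.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:upper}}

Now let $\bB_p\subseteq\bS\subseteq R\bB_p$, let $x^*\in\bS$ be arbitrary, and let $f\in\cF_K$. Choose $b\in\{-1,1\}^d$ with $b_jx_j^*\ge0$ for all $j$, and change variables by $x\mapsto(1+4/d)x+b/d$. This does not increase third derivatives. The image of $\bS$ contains $(1+3/d)\bB_p$. The image of $x^*$ has norm at most $(1+5/d)R$, and all its coordinates have absolute value at least $1/d$. So Lemma~\ref{lem:approx} applies with $(1+5/d)R$ in place of $R$. By Lemma~\ref{lem:u}(b), this multiplies $\psi^d$ by at most $e^{20}$.

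Let $z\in\{\pm e_1,\dots,\pm e_d\}$ and $h_0=1/(10d^3R)$. For $0\le\tau\le h_0$, the images of $x^*+\tau(z-x^*)$ and $x^*$ differ by at most $d^{-2}$ in each coordinate. On a line, a multiquadratic polynomial has degree at most $2d$. Hence $g_z$ is within $\poly\cdot\psi^dK$ of a polynomial of degree at most $2d$ on $[0,h_0]$. For $h\le h_0$, put $\lambda=h/h_0$ and apply this conclusion to $f(x^*+\lambda(x-x^*))$, which belongs to $\cF_{\lambda^3K}$. We obtain
\begin{equation}\label{eq:segment}
\min_{\deg\pi\le2d}\ \max_{[0,h]}|g_z-\pi|\le\Lambda h^3\quad\text{for }0<h\le h_0,
\qquad\Lambda=\poly\cdot\psi^dK.
\end{equation}

By Lagrange's formula, the weight $c_k$ of $\mathcal D_h$ has sign $(-1)^{k+1}$. The polynomial $\cos(2d\arccos(1-2\tau/h))$ has degree $2d$, equals $(-1)^k$ at $\tau_k$, and has derivative $-8d^2/h$ at $0$. Thus $\sum_k|c_k|=8d^2/h$.

Both $\mathcal D_h$ and $\mathcal D_{h/2}$ are exact in degree $2d$. So \eqref{eq:segment} gives $|\mathcal D_hg_z-\mathcal D_{h/2}g_z|\le24d^2\Lambda h^2$. Also $\mathcal D_hg_z\to g_z'(0)$ as $h\to0$, because $g_z$ is affine up to an error $O(\tau^2)$. Summing over $h,h/2,h/4,\dots$ yields
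\[
|\mathcal D_hg_z-g_z'(0)|\le32d^2\Lambda h^2.
\]
Each average $\widehat g_z(\tau_k)$ uses at least $T/(12d^2)$ queries, so its expected absolute error is at most $\sqrt{12}\,d\sigma/\sqrt T$. Adding the errors of the $d$ coordinates, we get
\[
\epsilon(\mathcal{CDM},\cF_K,\bS,\phi)\le32d^3\Lambda h^2+\frac{28d^4\sigma}{h\sqrt T}.
\]
The choice $h=\min\{h_0,\ (\sigma/(\psi^dK\sqrt T))^{1/3}\}$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:cube}: Lower Bound for a Rotated Cube}\label{sec:cube}

After a translation, $\bS=A[0,2]^d$. This body lies in the cone $\bV_A=A[0,\infty)^d$, and we take $x^*=0$. We first show, by a standard net argument, that this cone contains no nearly sparse vectors. Then we find a multiquadratic polynomial that decays along all of its rays.

\begin{lemma}\label{lem:spread}
There is an absolute constant $\gamma\in(0,1)$ such that, with probability at least $1-2e^{-d/400}$,
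\[
\sum_{j\in J}x_j^2\le\tfrac34\|x\|_2^2\qquad\text{for all }x\in\bV_A\text{ and all }J\text{ with }|J|\le\gamma d.
\]
\end{lemma}

\begin{proof}
We may assume $\gamma d\ge1$, since otherwise $J$ is empty. For a unit vector $z$, let $F(z)$ be the Euclidean norm of its positive part. This function is $1$-Lipschitz. Its median on the sphere is $1/\sqrt2$, because $F(z)^2+F(-z)^2=1$. L\'evy's lemma \cite[Section~14.3]{Mat} states that a $1$-Lipschitz function on the unit sphere of $\R^d$ exceeds its median by more than $r\in[0,1]$ with probability at most $2e^{-r^2d/2}$. Hence, for fixed $z$, we have $F(A^\top z)\le1/\sqrt2+1/10$ except with probability $2e^{-d/200}$.

The unit vectors with at most $k=\lfloor\gamma d\rfloor$ nonzero entries have a $\frac1{20}$-net of size at most $\binom dk41^k\le(41e/\gamma)^{\gamma d}$. For small $\gamma$ this is at most $e^{d/400}$. So with the stated probability, all these unit vectors satisfy $F(A^\top z)\le1/\sqrt2+3/20<\sqrt3/2$. For $x\in\bV_A$ the vector $A^\top x$ is nonnegative, and thus $\langle x,z\rangle\le\|x\|_2F(A^\top z)$. Maximizing over unit vectors $z$ supported in $J$ proves the claim.
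\end{proof}

Assume that the event of Lemma~\ref{lem:spread} holds. Define
\[
P(x)=x_1\prod_{j=2}^d(1-x_j^2),\qquad
m(z)=\begin{cases}e^{-z^2},&|z|\le1,\\ e^{0.3z^2},&|z|>1.\end{cases}
\]
We have $|1-z^2|\le m(z)$. For $|z|>1$ this follows from $e^r\ge er$ with $r=0.3(z^2-1)$, since $0.3\,e^{1.3}>1$. We also have $\max\{1,|z|\}\le e\,m(z)$. Hence $|\partial_j^kP(x)|\le2e^2\prod_im(x_i)$ for $k=0,1,2$.

Let $x\in\bV_A$ with $\|x\|_2^2\le\gamma d$. At most $\gamma d$ of its coordinates exceed $1$ in absolute value. By Lemma~\ref{lem:spread},
\[
\prod_im(x_i)\le\exp\Big(\big(0.3\cdot\tfrac34-\tfrac14\big)\|x\|_2^2\Big)=e^{-\|x\|_2^2/40}.
\]
With $\eta$ as in the proof of Lemma~\ref{lem:approx}, define
\[
g(x)=P(x)\Big(1-\eta\Big(\frac{3\|x\|_2^2}{\gamma d}\Big)\Big).
\]
The partial derivatives of the second factor, up to order three, are bounded by an absolute constant. Since $\partial_j^3P=0$, the derivative $\partial_j^3g$ vanishes unless $\frac23\gamma d\le\|x\|_2^2\le\gamma d$. Therefore $|g|\le2e^2$ and $|\partial_j^3g|\le Ce^{-\gamma d/60}$ on $\bV_A$, with $C$ absolute. Finally, $\nabla g(0)=e_1$. Lemma~\ref{lem:twopoint}, with $v=x^*=0$, $\mu=Ce^{-\gamma d/60}$ and the smallest admissible $h$, proves the theorem. \qed

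\section{Concluding Remarks}

The exponential cost comes from two features of the setting of \cite{AH}: the target point may be close to the boundary, and only unmixed derivatives are bounded. If all third-order partial derivatives are bounded by $K$, then Taylor's theorem gives \eqref{eq:segment} with $\Lambda=\poly\cdot K$, and the cost is polynomial.

Several questions remain. We have not tried to match the polynomial factors in Theorems~\ref{thm:lower} and~\ref{thm:upper}. For the rotated cube, our results place the dimension factor between $e^{\Omega(d)}$ and $e^{O(d\log d)}$, and its true order is open. More generally, one could look for a geometric quantity that gives the exponential base of each individual body, and for the corresponding bases under higher-order smoothness.

\appendix

\section{Details about the Exponential Base: Proof of Lemma~\ref{lem:u}}\label{app}

Evenness, monotonicity and the bound $u(z)\ge\omega\max\{1,z^2\}$ are immediate, because $q(z)\ge z^2$ for $|z|\ge1$. For $p=\infty$, the rest of (a) is also immediate, and (c) follows from monotonicity.

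Let $p<\infty$. On the interval of those $r>0$ for which $q(r^{1/p})>0$, consider
\[
L(r)=\log q(r^{1/p})=\frac2p\log r+\log\big(1+\omega-\omega r^{-2/p}\big).
\]
Both terms are concave. Moreover, $L(1)=0$ and $L'(1)=2(1+\omega)/p=\log(1/\omega)$. So $\log u(r^{1/p})$ equals $L(r)$ for $r\ge1$, and equals the tangent line of $L$ at $1$ for $0\le r\le1$. It is therefore concave on $[0,\infty)$, and Jensen's inequality gives (c). It also dominates $L$, so $q\le u$ wherever $q>0$. Elsewhere $|q|\le\omega\le u$. This completes (a).

For $0<z<1$, the quantity $zu'(z)/u(z)$ equals $2(1+\omega)z^p$, or $0$ if $p=\infty$. For $z>1$, it equals $2(1+\omega)z^2/q(z)$. In all cases it is at most $4$. Integrating gives the first inequality in (b), and the second follows from the definition of $\psi_p$.

For (d), the choice $s=1$ gives $\psi_p(R)\ge q(R)\ge R^2$, and (b) gives $\psi_p(R)\le R^4$. If $p=\infty$, then $u(1/s)=1$, so the supremum is attained at $s=1$ and equals $2R^2-1$. If $p<\infty$ and $s\ge R$, the ratio $u(R/s)/u(1/s)$ equals $\omega^{-(R^p-1)/s^p}$, which is nonincreasing in $s$. So the supremum is attained in $[1,R]$.

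Finally, let $p=2$, so that $\log(1/\omega)=1+\omega$. With $r=s^{-2}\in[R^{-2},1]$, the ratio equals
\[
\big((1+\omega)R^2r-\omega\big)\,e^{(1+\omega)(1-r)}.
\]
Its logarithm is concave, and is stationary at $r=(R^2+\omega)/((1+\omega)R^2)$, which lies in $[R^{-2},1]$. The value of the ratio there is $R^2e^{\omega(1-R^{-2})}$. \qed

\end{document}
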